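\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,graphicx,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\nom}{{\tt Nominate}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{On the Error Exponent of Quantum Best-Arm Identification with a Fixed Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study best-arm identification when the arms can be queried in quantum superposition and the number of queries is fixed in advance. With $K$ arms and a gap $\Delta$ between the two largest means, the classical error probability decays with worst-case exponent of order $\Delta^2/K$. The known quantum speedup gives roughly $\Delta/\sqrt K$. We prove that the optimal quantum exponent for a known gap is $\Theta\big(\Delta/\log(2+\min\{\log K,1/\Delta\})\big)$. The number of arms therefore costs at most a factor $\log\log K$, and for small gaps this factor is necessary. For an unknown gap, we give an elimination algorithm that divides the budget unevenly among gap scales, together with a lower bound on every such trade-off. In particular, an exponent proportional to $\Delta/\log^p(1/\Delta)$ is attainable for a fixed $K$ exactly when $p>1$, and uniformly in $K$ exactly when $p>2$. We finally determine how side information on the largest mean reduces the dependence on $K$.
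\end{abstract}

\section{Introduction}
In a stochastic multi-armed bandit, a player has access to $K$ unknown reward distributions, called arms. Best-arm identification asks for the arm whose mean is largest. In the {\it fixed-confidence} version, the error probability is prescribed and the player economizes on samples. In the {\it fixed-budget} version, the number $T$ of samples is prescribed and the player makes the error probability as small as possible \cite{ABM,KKS}. Good algorithms drive this probability to zero exponentially in $T$, so the central quantity is the {\it error exponent} \cite{CL,KTH,Deg}.

When rewards are produced by a simulator, a quantum computer can run the simulator on a superposition of arms \cite{Cas,WYLC}. Wang et al.\ \cite{WYLC} showed that this gives a quadratic speedup at constant confidence, and that the speedup is optimal up to logarithmic factors. If all suboptimal arms have gap $\Delta$, about $\sqrt K/\Delta$ queries replace $K/\Delta^2$ samples. Repeating that algorithm gives an exponent of roughly $\Delta/\sqrt K$.

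A lower bound at constant confidence, however, only says when the error probability can start to fall. It does not limit the speed of the fall. To our knowledge, the optimal quantum exponent has not been determined, with or without knowledge of the gap.

\subsection{Our Contribution}
We determine the exponent for a known gap up to a universal constant. It is $\Delta/\Lambda(\Delta)$, where
\begin{equation}\label{eq:Lambda}
\Lambda(\Delta):=\log\big(2+\min\{\log K,\,1/\Delta\}\big).
\end{equation}
The factor $\sqrt K$ is thus replaced by at most $\log\log K$. The algorithm compares all arms with a short ladder of thresholds, and it corrects the errors of these comparisons jointly. The lower bound runs a random walk on complex values of the arm parameters.

We then turn to an unknown gap. Classically, uniform sampling attains an exponent of order $\Delta^2/K$ for all $\Delta$ at once. The quantum problem has no such rule: even with two arms, no algorithm attains an exponent proportional to $\Delta$ for all $\Delta$. We give a general elimination algorithm that takes the desired dependence on the gap as an input, and we characterize the attainable choices by a summability condition.

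Finally, we suppose that the largest mean is known to lie in an interval of length $D$. The term $1/\Delta$ in \eqref{eq:Lambda} then becomes $D/\Delta$. When $D$ is comparable to $\Delta$, the order of the exponent does not depend on $K$ at all.

\subsection{Related Work}
Successive Rejects \cite{ABM} and Sequential Halving \cite{KKS} are the standard classical algorithms for a fixed budget. Shahrampour et al.\ \cite{SNT} allocate the budget of an elimination algorithm by an arbitrary normalized sequence, and show that raising the harmonic weights to a power $p>1$ keeps the normalizer bounded. We use this allocation technique, with rounds indexed by gap scales. Classical limits on adaptation to unknown gaps appear in \cite{CL,Deg,Gol}. Balagopalan et al.\ \cite{FC2FB} convert classical fixed-confidence algorithms to fixed-budget ones at a logarithmic cost.

Quantum best-arm identification was studied in \cite{Cas,WYLC} and has recently been applied to ground-state preparation \cite{GS}. Quantum regret minimization is treated in \cite{Wan,LLL}. Lower bounds for a single unknown parameter, obtained by the polynomial method \cite{BBCMW}, can be found in \cite{MdW,LLL}. Our condition for two arms is a form of the logarithmic-integral obstruction for functions of exponential type \cite{Koo}.

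Quantum algorithms can often use noisy subroutines at constant overall error without a logarithmic overhead \cite{HMW,BNRW,BJY}. Sherstov \cite{She} showed that a bounded polynomial of degree $d$ can be made robust to noise, with error $\delta$, in degree $O(d+\log(1/\delta))$. Lemma~\ref{lem:robust} uses his idea of expanding all sign functions in a binomial series and truncating the series jointly. That idea needs every input to be far from a known threshold, and it produces a polynomial. Here the threshold is unknown, and the polynomial must be turned into an algorithm. For the latter step we use amplitude amplification \cite{BHMT} and linear combinations of quantum walk powers \cite{CKS}.

\subsection{Organization}
Section~\ref{sec:pre} states the problem and compares the guarantees. Sections~\ref{sec:alg} and~\ref{sec:low} present the algorithm and the lower bound, and Section~\ref{sec:reg} derives their consequences. Section~\ref{sec:side} treats side information, and Section~\ref{sec:con} concludes. All proofs are in the Appendix (Section~\ref{sec:app}).

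\section{Preliminaries}\label{sec:pre}
{\bf Notation:} We write $[K]=\{1,\ldots,K\}$ and $\ii=\sqrt{-1}$. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $e_a$ is a standard basis vector. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. Asymptotic notation also hides only universal constants.

\subsection{Problem Statement}
We use the model of \cite{WYLC}. There are $K\ge2$ arms with means $\mu\in[0,1]^K$. The player has an oracle $O=\sum_i\ket i\bra i\otimes O_i$, where $O_i$ is a unitary satisfying
\[
O_i\ket0=\sqrt{\mu_i}\,\ket1\ket{v_i}+\sqrt{1-\mu_i}\,\ket0\ket{u_i}.
\]
The first qubit holds the reward, and $\ket{u_i},\ket{v_i}$ are arbitrary states. A {\it query} is one application of $O$ or $O^\dagger$, possibly controlled. Operations that do not involve the oracle are free.

The best arm is assumed to be unique. In the analysis of algorithms we call it arm $1$, and we write
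\[
\Delta(\mu):=\min\Big\{\mu_1-\max_{i\ne1}\mu_i,\ \tfrac14\Big\}
\]
for the {\it gap}. The cap at $1/4$ is only a convenience.

\begin{problem}
Using at most $T$ queries, output an arm so that the probability $\mathrm{err}_T$ of missing the best arm decays as fast as possible in $T$.
\end{problem}

A {\it rate function} is a nondecreasing map $r:(0,\frac14]\to[0,\infty)$. It is {\it attainable} with $K$ arms if there are algorithms, one for each $T$, such that
\begin{equation}\label{eq:att}
\liminf_{T\to\infty}-\frac1T\log\mathrm{err}_T\ \ge\ r(\Delta(\mu))
\end{equation}
for every oracle with a unique best arm. Knowing that the gap is at least $\Delta$ corresponds to a rate function that vanishes below $\Delta$ and is constant from $\Delta$ on. We denote the supremum of the attainable constants by $E(K,\Delta)$.

\subsection{Previous Guarantees and Our Result}
Let $H=\sum_{i\ne1}(\mu_1-\mu_i)^{-2}$. The algorithm of \cite{WYLC} succeeds with constant probability after $\sqrt H\,\mathrm{polylog}(K/\Delta)$ queries. Since $H\le K/\Delta^2$, repetition and a majority vote give the second row of Table~\ref{tab}. We know of no earlier quantum exponent that avoids the factor $\sqrt K$.

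\begin{table}[t]
\caption{Worst-case error exponent for $K$ arms and gap at least $\Delta$.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.6}
\resizebox{\columnwidth}{!}{
\begin{tabular}{|c|c|}
\hline
Classical \cite{ABM,CL} & $\Theta(\Delta^2/K)$\\ \hline
Quantum, by repeating \cite{WYLC} & $\Omega\big(\Delta/(\sqrt K\,\mathrm{polylog}(K/\Delta))\big)$\\ \hline
Quantum, this paper & $\Theta\big(\Delta/\log(2+\min\{\log K,1/\Delta\})\big)$\\ \hline
\end{tabular}}
\end{table}

For a general rate function, our results are expressed through the weights
\begin{equation}\label{eq:weights}
a_k:=2^k\Lambda(2^{-k})\,r(2^{-k}),\qquad S(r):=\sum_{k\ge2}a_k .
\end{equation}
Up to a constant, $a_k$ is the fraction of the budget needed to reach the exponent $r(2^{-k})$ at gap $2^{-k}$.

\section{Elimination Across Gap Scales}\label{sec:alg}
The main component of the algorithm is a routine, \nom, that proposes an arm for a guessed gap $\gamma$. For later use we let it know an interval of length $D\in(0,1]$ that contains $\mu_1$. The default interval is $[0,1]$. Put
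\[
\Lambda_D(\gamma):=\log\big(2+\min\{\log K,\,D/\gamma\}\big).
\]

\begin{proposition}\label{prop:nom}
For $\gamma\in(0,\frac14]$ and $\kappa\in\{0,1\}$, there is a routine $\nom(\gamma,\kappa,T)$ that makes at most $T$ queries and has the following property. Suppose that $\Delta(\mu)\ge\gamma$ and that $\mu_1$ lies in the given interval. Then, for at least one value of $\kappa$, the routine returns the best arm except with probability at most
\[
\gamma^{-CK^6}\exp\Big(-\frac{c\,T\gamma}{\Lambda_D(\gamma)}\Big).
\]
\end{proposition}

The routine imitates a descent along thresholds spaced $\gamma$ apart, which stops when some arm exceeds the current threshold. The bit $\kappa$ shifts the ladder by half a step, so that one of the two ladders stays away from $\mu_1$. If the descent starts at a soft maximum of the means, $M=O(\log K)$ thresholds suffice.

We express the whole descent as one analytic function of $\mu$, whose query cost is governed by its growth at complex arguments. Arms close to a threshold cause growth, and the contributions of the $M$ thresholds multiply. To offset this, we flatten each comparison by a factor $M$ near its threshold. Flattening widens the comparison by a factor of only $\log M$, which is the origin of $\Lambda_D$.

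The full algorithm is shown in Fig.~\ref{fig:alg}. It keeps one incumbent and moves from fine to coarse scales. At each scale the nominees challenge the incumbent, and the loser of each duel is eliminated. A challenger must win by a margin, so a scale that is too coarse to detect the gap is unlikely to remove the best arm.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.93\columnwidth}
{\bf Multiscale Elimination Algorithm}\\[3pt]
{\bf Input:} budget $T$, rate function $r$ with $0<S(r)<\infty$.\\[3pt]
{\bf Initialize:} take any arm as the incumbent. For $k\ge2$, let
\[
\gamma_k=2^{-k-1},\qquad T_k=\Big\lfloor\frac{T a_k}{4S(r)}\Big\rfloor .
\]
For each $k$ with $T_k\ge1$, in decreasing order, and for $\kappa=0,1$:
\begin{itemize}
\item[(1)] Obtain a challenger from $\nom(\gamma_k,\kappa,T_k)$.
\item[(2)] Spend $T_k$ queries on estimating the means of the challenger and the incumbent to accuracy $\gamma_k/5$.
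\item[(3)] If the challenger's estimate is larger by more than $\gamma_k/2$, make it the incumbent.
\end{itemize}
{\bf Output:} the incumbent.
\end{minipage}}
\caption{The algorithm makes at most $4\sum_kT_k\le T$ queries.}
\label{fig:alg}
\end{figure}

\begin{theorem}\label{thm:up}
Run the algorithm in Fig.~\ref{fig:alg} on any instance, and let $\Delta=\Delta(\mu)$. For every $T$,
\[
\mathrm{err}_T\le\Delta^{-CK^6}\exp\Big(-\frac{c\,T\,r(\Delta)}{S(r)}\Big).
\]
In particular, $c\,r/S(r)$ is attainable.
\end{theorem}

The prefactor does not affect the exponent, but it means that the bound takes effect only after a number of queries polynomial in $K$. Some delay of this kind is forced by the $\Omega(\sqrt H)$ bound of \cite{WYLC}. We have not optimized the power of $K$, and we make no claim about gate complexity.

\section{A Lower Bound for All Algorithms}\label{sec:low}
The next theorem shows that the factor $\Lambda$ is necessary and that different scales compete for the same budget. It assumes only the pointwise guarantee \eqref{eq:att}.

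\begin{theorem}\label{thm:low}
If $r$ is attainable with $K$ arms, then
\begin{equation}\label{eq:low1}
\sum_{k\ge2}2^k\,r(2^{-k})\le C.
\end{equation}
Moreover, for every set $I\subset\{2,3,\ldots\}$ with $|I|\le\sqrt K$,
\begin{equation}\label{eq:low2}
\sum_{k\in I}2^k\Lambda(2^{-k})\,r(2^{-k})\le C.
\end{equation}
\end{theorem}

The final state of an algorithm extends analytically to complex arm parameters. Its growth depends only on the {\it largest} imaginary part, so we can move many arms into the complex plane for the price of one. Each move also shifts the arm's real part by a random amount with exponential tails. A sequence of $K$ such shifts sets about $\log K$ records, and the largest jump between consecutive records is about $\log\log K$. Stopping at that jump creates a new best arm whose gap exceeds the price paid by this factor.

\section{Optimal Exponents in Several Regimes}\label{sec:reg}
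We first apply the two theorems when a lower bound on the gap is available.

\begin{corollary}\label{cor:known}
For all $K\ge2$ and $\Delta\in(0,\frac14]$,
\[
E(K,\Delta)=\Theta\Big(\frac{\Delta}{\Lambda(\Delta)}\Big).
\]
Also, let $r$ be any nonzero rate function that vanishes below $2^{-\sqrt K-1}$. The supremum of the $\lambda$ for which $\lambda r$ is attainable is $\Theta(1/S(r))$.
\end{corollary}

For $\Delta\le1/\log K$ and large $K$, the exponent is of order $\Delta/\log\log K$. For fixed $\Delta$ and $K\to\infty$, it stays of order $\Delta/\log(1/\Delta)$, while the other two entries of Table~\ref{tab} tend to zero.

When nothing is known about the gap, the answer depends on whether constants may vary with $K$.

\begin{corollary}\label{cor:unknown}
Let $r$ be a rate function.
\begin{itemize}
\item[(i)] For a fixed $K$, some positive multiple of $r$ is attainable if and only if $\sum_k2^kr(2^{-k})<\infty$.
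\item[(ii)] A single positive multiple of $r$ is attainable for every $K$ if and only if $\sum_kk\,2^kr(2^{-k})<\infty$.
\end{itemize}
For $r(\Delta)=\Delta/\log^p(1/\Delta)$ with $p\ge0$, these conditions read $p>1$ and $p>2$, respectively.
\end{corollary}

\section{Side Information}\label{sec:side}
A player may know roughly how good the best arm is without knowing which arm it is. Let $E_D(K,\Delta)$ be defined like $E(K,\Delta)$, with \eqref{eq:att} required only when the largest mean lies in $[\frac12,\frac12+D]$.

\begin{theorem}\label{thm:side}
For $K\ge2$ and $0<2\Delta\le D\le\frac12$,
\[
E_D(K,\Delta)=\Theta\Big(\frac{\Delta}{\Lambda_D(\Delta)}\Big).
\]
An exponent of this order is attainable for any known interval of length $D$.
\end{theorem}

With $D=O(\Delta)$, the exponent is $\Theta(\Delta)$ for any number of arms. The factor $\log\log K$ in Corollary~\ref{cor:known} is therefore entirely the price of not knowing the largest mean.

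\section{Conclusion}\label{sec:con}
We studied quantum best-arm identification under a fixed budget. We found {\bf (i)} the optimal error exponent for a known gap, {\bf (ii)} summability conditions that characterize the attainable exponents for an unknown gap, and {\bf (iii)} the value of side information on the largest mean.

Two questions remain. The first is the smallest budget at which the optimal decay can begin. The second concerns rate functions that are positive on more than $\sqrt K$ scales. For these, our bounds determine the best multiple $\lambda$ only within a factor $O(\log(2+\log K))$ in general.

\section{Appendix}\label{sec:app}
We say that a circuit {\it prepares} a vector $v$ if it maps $\ket0$ to $\ket0\otimes v+\ket\perp$, where the first register of $\ket\perp$ is orthogonal to $\ket0$. Any fixed linear map of norm at most one can be used in such a circuit, by dilating it to a unitary.

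\begin{fact}[Amplitude amplification and estimation \cite{BHMT}]\label{fact:amp}
(i) If a circuit prepares $v$ with $\|v\|=\sin\phi>0$, then five uses of it and its inverse prepare $\sin(5\phi)\,v/\|v\|$. (ii) With $O(1/\gamma)$ queries, the mean of an arm can be estimated within $\gamma$ with probability at least $8/\pi^2$. By taking a median, $T$ queries give accuracy $\gamma$ except with probability $Ce^{-cT\gamma}$.
\end{fact}

\begin{fact}[Poisson inequality in a strip, see \cite{Ran}]\label{fact:strip}
Let $V$ have density $1/(\pi\cosh v)$, and let $\epsilon$ be an independent uniform sign. If $f$ is a vector-valued entire function that is bounded on $\{|\im\omega|\le\pi/2\}$, then
\[
\log\|f(0)\|\le\E\log\|f(V+\ii\pi\epsilon/2)\| .
\]
\end{fact}

Indeed, $\log\|f\|$ is subharmonic, and $V+\ii\pi\epsilon/2$ is distributed according to the harmonic measure of the strip at $0$.

\section*{Proof of Proposition \ref{prop:nom}}
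We need three lemmas. The first converts an analytic function into an algorithm. Its query bound has no factor depending on $K$.

\begin{lemma}\label{lem:impl}
Let $0<w\le1$ and $A\ge1$. Let $F$ be a $\CC^m$-valued function that is holomorphic near the tube $\{z\in\CC^K:\|\im z\|_\infty\le w\}$. Suppose that $\|F\|\le1$ on $[0,1]^K$, that
\[
\|F(z)\|\le A\exp\big(n\|\im z\|_\infty^2/w^2\big)
\]
on the tube, and that
\begin{equation}\label{eq:burn}
n\ge K^4\big(\log A+K\log(5K^2/w)\big).
\end{equation}
Then there is an algorithm with at most $500n/w$ queries that, for all $\mu$ and $a\in[m]$, outputs $a$ with probability at least $1-11(\|F(\mu)-e_a\|+e^{-n})^2$.
\end{lemma}

\begin{proof}
{\it Fourier tails.} Let $G(\vartheta)$ be the value of $F$ at the point with coordinates $(1+\cos\vartheta_i)/2$. Write $G(\vartheta)=\sum_{k\in\mathbb Z^K}G_ke^{\ii k\cdot\vartheta}$. If $|\im\vartheta_i|\le h\le w$, the $i$-th coordinate has imaginary part at most $\sinh(h)/2\le h$ in absolute value. Shifting the contours gives
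\[
\|G_k\|\le A\exp(nh^2/w^2-h\|k\|_1).
\]
Since $\sum_ke^{-h\|k\|_1/2}=\coth(h/4)^K\le(5/h)^K$, we obtain
\begin{equation}\label{eq:tail}
\sum_{\|k\|_1>d}\|G_k\|\le A\Big(\frac5h\Big)^K\exp\Big(\frac{nh^2}{w^2}-\frac{hd}2\Big).
\end{equation}
Set $N=\lceil6n/w\rceil$ and $d=\lceil6n/(wK^2)\rceil$. By \eqref{eq:burn} and \eqref{eq:tail} with $h=w$, the tail beyond $N$ is at most $e^{-n}$. With $h=w/K^2$, the tail beyond $d$ is at most $e^{-n/K^4}\le1/400$.

Let $G^{\rm lo}$ and $G^{\rm hi}$ be the parts of the series with $\|k\|_1\le d$ and $d<\|k\|_1\le N$. For real $\vartheta$ we have $\|G^{\rm lo}(\vartheta)\|\le401/400$.

{\it Walk operators.} Now fix $\vartheta$ by $\cos\vartheta_i=2\mu_i-1$. Let $Z$ act as $+1$ on reward $1$ and as $-1$ on reward $0$, and put
\[
W_i=(2\ket0\bra0-\mathrm{Id})\,O_i^\dagger ZO_i .
\]
This product of two reflections rotates $\ket0$ by the angle $\vartheta_i$. Hence $\bra0W_i^j\ket0=\cos(j\vartheta_i)$ for every integer $j$.

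Give each arm its own register, and let $W^k=\bigotimes_iW_i^{k_i}$. The coefficients $G_k$ are invariant under sign changes of the coordinates of $k$. Therefore
\[
\sum_{\|k\|_1\le d}G_k\bra0W^k\ket0=G^{\rm lo}(\vartheta),
\]
and the same holds for $G^{\rm hi}$.

On indices with $\|k\|_1\le\ell$, the unitary $U=\sum_k\ket k\bra k\otimes W^k$ and its inverse each cost $2\ell$ queries. To see this, run $\ell$ steps. In each step, the index $k$ determines which register, if any, is swapped into the query position, and whether $W_i$ or $W_i^{-1}$ is applied.

{\it Low frequencies.} Let $L=2Kd$, $\mathcal A=\{1,\ldots,L\}^K$ and $\mathcal B=\{1-d,\ldots,L+d\}^K$. Define the oracle-independent map
\[
\Gamma\ket j=\sum_{\|k\|_1\le d}\ket{j+k}\otimes G_k,\qquad j\in\mathcal A.
\]
By Parseval's identity, its norm is at most $401/400$. Start from the uniform superposition on $\mathcal A$, and apply $U^{-1}$, then $\frac{400}{401}\Gamma$, then $U$. Project the index on the uniform superposition on $\mathcal B$, and the arm registers on $\ket0$. This prepares
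\[
\tfrac{400}{401}\sqrt{|\mathcal A|/|\mathcal B|}\;G^{\rm lo}(\vartheta).
\]
The square root equals $(1+1/K)^{-K/2}\ge e^{-1/2}$, so by scaling down we prepare exactly $G^{\rm lo}/2$. All indices have $\ell_1$ norm at most $3K^2d\le21n/w$. The cost is thus at most $84n/w$.

{\it High frequencies.} Let $\beta\le1/400$ be the sum of $\|G_k\|$ over $d<\|k\|_1\le N$. If $\beta=0$, there is nothing to prepare. Otherwise, form $\sum_k\sqrt{\|G_k\|/\beta}\,\ket k$ over this range and apply $U$. Write $G_k/\|G_k\|$ in the output register, and project the index on its initial state and the arm registers on $\ket0$. This prepares $G^{\rm hi}/\beta$, and hence also $G^{\rm hi}$, at cost $2N\le14n/w$.

{\it Amplification.} Combine the two circuits with weights $2/3$ and $1/3$ by means of a control qubit. This prepares $P/3$, where $P=G^{\rm lo}+G^{\rm hi}$. Scale it down to $\sin(\pi/10)P$, apply Fact~\ref{fact:amp}(i), and measure. The total cost is at most $490n/w$.

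Let $\eta=\|P-e_a\|\le\|F(\mu)-e_a\|+e^{-n}$. We may assume that $\eta\le1/2$. The angle $\phi=\arcsin(\|P\|\sin(\pi/10))$ is within $\eta/2$ of $\pi/10$, so $\cos^2(5\phi)\le25\eta^2/4$. Given that the first register is zero, the output differs from $a$ with probability at most $\eta^2/\|P\|^2\le4\eta^2$. The two terms sum to at most $11\eta^2$.
\end{proof}

The second lemma scans the arms at one threshold. For a real vector $t$ with nonzero entries, let $\iota(t)$ be the first index with $t_i>0$, or $0$ if there is none.

\begin{lemma}\label{lem:robust}
For every integer $\nu\ge1$ there is a polynomial map $Q=(Q_0,\ldots,Q_K):\CC^K\to\CC^{K+1}$ with the following properties.
\begin{itemize}
\item[(i)] If $t\in[-1,1]^K$, then $\|Q(t)\|\le1$.
\item[(ii)] If, in addition, $1-t_i^2\le1/4$ for all $i$, then $\|Q(t)-e_{\iota(t)}\|\le5\cdot2^Ke^{-3\nu}$.
\item[(iii)] If $t\in\CC^K$ and $\rho\ge1$ satisfy $|t_i|\le1$ and $|1-t_i^2|\le\rho$ for all $i$, then $\|Q(t)\|\le2(21\nu)^{3K}\rho^{12\nu}$.
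\end{itemize}
\end{lemma}

\begin{proof}
For $b\in\CC^K$, let $\Phi(b)\in\CC^{K+1}$ have $0$-th coordinate $\prod_j\frac{1-b_j}2$ and $i$-th coordinate $\frac{1+b_i}2\prod_{j<i}\frac{1-b_j}2$. For a sign vector $b$ we have $\Phi(b)=e_{\iota(b)}$. The identity $|\frac{1+b_i}2|^2+|\frac{1-b_i}2|^2=\frac{1+|b_i|^2}2$ and induction give
\begin{equation}\label{eq:Phi}
\|\Phi(b)\|\le\max\{1,\|b\|_\infty\}^K.
\end{equation}
Following \cite{She}, substitute
\[
b_i(\xi)=t_i\big(1-\xi(1-t_i^2)\big)^{-1/2},
\]
and expand $\Phi(b(\xi))=\sum_{k\ge0}\Phi_k(t)\xi^k$ around $\xi=0$. Each $\Phi_k$ is a polynomial map with real coefficients. Set $\Phi_k=0$ for $k<0$, and define
\[
q=\frac1\nu\sum_{i=1}^{4\nu}\sum_{j=1}^{\nu}\Phi_{i-j}
=\sum_{k=0}^{4\nu-1}\min\Big\{1,4-\frac k\nu\Big\}\Phi_k ,
\]
\[
Q=\tfrac12\Big(3-\sum_{i=0}^Kq_i^2\Big)\,q .
\]

(i) For $t\in[-1,1]^K$ and $|\xi|<1$ we have $|1-\xi(1-t_i^2)|\ge t_i^2$. Thus $|b_i(\xi)|\le1$ and $\|\Phi(b(\xi))\|\le1$. By Parseval's identity, the Toeplitz matrix $(\Phi_{i-j})$ has norm at most one. It follows that $\|q\|\le\sqrt{4\nu}\sqrt\nu/\nu=2$. Since $q$ is real and $|x(3-x^2)/2|\le1$ on $[0,2]$, we get $\|Q\|\le1$.

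(ii) On $|\xi|\le3$, each $b_i$ is holomorphic and $|b_i|\le2$. Cauchy's estimate and \eqref{eq:Phi} give $\|\Phi_k\|\le2^K3^{-k}$. Since $b_i(1)=\sign t_i$,
\[
\|q-e_{\iota(t)}\|\le\sum_{k>3\nu}2^K3^{-k}\le2^Ke^{-3\nu}.
\]
The map $q\mapsto Q$ fixes real unit vectors and is $5$-Lipschitz on the real ball of radius $2$.

(iii) On $|\xi|=e^{-1/\nu}/\rho$ we have $|1-\xi(1-t_i^2)|\ge1/(2\nu)$, so $|b_i|\le\sqrt{2\nu}$. Cauchy's estimate gives
\[
\|q\|\le4\nu e^4(2\nu)^{K/2}\rho^{4\nu}\le(21\nu)^K\rho^{4\nu}.
\]
Finally, $\|Q\|\le2\max\{1,\|q\|\}^3$.
\end{proof}

The third lemma supplies the flattened comparison.

\begin{lemma}\label{lem:flat}
For $M\ge1$, let $\tau(\zeta)=\sinh\zeta/(M+\cosh\zeta)$. If $|\im\zeta|\le1/2$, then
\[
|\tau(\zeta)|\le1,\qquad|1-\tau(\zeta)^2|\le\exp\big(2(\im\zeta)^2/M^2\big).
\]
If $\zeta$ is real and $|\zeta|\ge\log(16M)$, then $\tau(\zeta)$ has the sign of $\zeta$, and $1-\tau(\zeta)^2\le1/4$.
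\end{lemma}

\begin{proof}
Write $\zeta=x+\ii y$ and $Y=|M+\cosh\zeta|$, so that $Y\ge M+\cosh x\cos y$. The first bound follows from
\[
|\sinh\zeta|^2=\sinh^2x+\sin^2y\le|\cosh\zeta|^2\le Y^2.
\]
A direct computation gives
\[
|\im\tau|=\frac{|\sin y|\,(M\cosh x+\cos y)}{Y^2}\le\frac{|y|\cosh x}{Y}.
\]
Using $\cosh^2x=1+\sinh^2x$ and $4y^2\le1$, we get $4(\im\tau)^2\le4y^2/M^2+|\tau|^2$. Hence
\[
|1-\tau^2|^2=(1-|\tau|^2)^2+4(\im\tau)^2\le1+4y^2/M^2,
\]
which proves the second bound. For real $|\zeta|\ge\log(16M)$,
\[
1-|\tau|=\frac{M+e^{-|\zeta|}}{M+\cosh\zeta}\le\frac{17M/16}{9M}<\frac18 .
\]
This gives the last claim.
\end{proof}

We now construct \nom. Let
\begin{align*}
M&=\lceil\min\{\log K,D/\gamma\}\rceil+1, & R&=\log(16M),\\
s&=\gamma/(4R), & w&=s/4,
\end{align*}
and let $\nu=\lfloor Tw/1500\rfloor$. Note that $R=\Theta(\Lambda_D(\gamma))$. If $\nu<C_1K^6\log(1/\gamma)$, where $C_1$ is a large universal constant, return any arm. The claimed bound is then at least one for a suitable $C$. Assume from now on that $\nu\ge C_1K^6\log(1/\gamma)$.

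{\it The function.} If $\log K\le D/\gamma$, define the reference level $g(z)=s\log\sum_je^{z_j/s}$. Otherwise, let $g$ be constant and equal to the right endpoint of the given interval. In both cases,
\begin{equation}\label{eq:ref}
0\le g(\mu)-\mu_1\le(M-1)\gamma .
\end{equation}
On the tube $\|\im z\|_\infty\le w$, every $e^{z_j/s}$ lies in the sector $|\arg|\le\|\im z\|_\infty/s\le1/4$, and so does their sum. Thus $g$ is holomorphic near the tube, and $|\im g(z)|\le\|\im z\|_\infty$.

For $m\in[M]$ and $i\in[K]$, put
\[
\zeta_{m,i}=\frac{z_i-g(z)+(m-\kappa/2)\gamma}{s},\qquad t^{(m)}_i=\tau(\zeta_{m,i}),
\]
\[
F_{m,i}(z)=Q_i(t^{(m)})\prod_{l<m}Q_0(t^{(l)}).
\]
The routine applies Lemma~\ref{lem:impl} to $F$, obtains a pair $(m,i)$, and returns $i$.

{\it The hypotheses of Lemma~\ref{lem:impl}.} The induction used for \eqref{eq:Phi} gives
\[
\|F\|\le\prod_{m=1}^M\max\{1,\|Q(t^{(m)})\|\}.
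\]
In particular, $\|F\|\le1$ at real points. On the tube, $|\im\zeta_{m,i}|\le\|\im z\|_\infty/(2w)\le1/2$. By Lemma~\ref{lem:flat}, we may apply Lemma~\ref{lem:robust}(iii) with $\log\rho=\|\im z\|_\infty^2/(2w^2M^2)$. Since $M\ge2$, this yields
\[
\|F(z)\|\le A\rho^{12\nu M}\le A\exp\big(3\nu\|\im z\|_\infty^2/w^2\big),
\]
where $A=2^M(21\nu)^{3KM}$. Take $n=3\nu$. As $M\le\log K+2$, the right side of \eqref{eq:burn} is at most
\[
CK^5\big(\log K\,\log\nu+\log(1/\gamma)\big).
\]
This is at most $3\nu$ when $C_1$ is large. The number of queries is at most $1500\nu/w\le T$.

{\it Correctness.} Let $x=(g(\mu)-\mu_1)/\gamma$. For at least one $\kappa$, the number $x+\kappa/2$ is at distance at least $1/4$ from the integers. Fix this $\kappa$, and let $m^*=\lceil x+\kappa/2\rceil$. By \eqref{eq:ref}, $m^*\in[M]$.

At $z=\mu$ we have $\zeta_{m^*,1}\in[R,3R]$. Since the gap is at least $\gamma=4Rs$, we have $\zeta_{m^*,i}\le-R$ for $i\ne1$. We also have $\zeta_{m,i}\le-R$ for all $i$ when $m<m^*$.

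Let $\delta=5\cdot2^Ke^{-3\nu}$. By Lemmas~\ref{lem:robust}(ii) and~\ref{lem:flat}, $Q(t^{(m)})$ is within $\delta$ of $e_0$ for $m<m^*$, and within $\delta$ of $e_1$ for $m=m^*$. Each block of $F(\mu)$ with $m<m^*$ therefore has norm at most $\delta$. Block $m^*$ is within $m^*\delta$ of $e_1$. The later blocks together have norm at most $|Q_0(t^{(m^*)})|\le\delta$. Hence $\|F(\mu)-e_{(m^*,1)}\|\le2M\delta$, and the failure probability is at most
\[
11(2M\delta+e^{-3\nu})^2\le e^{-3\nu}.
\]
Since $\nu\ge cT\gamma/\Lambda_D(\gamma)$, the proposition follows. \qed

\section*{Proof of Theorem \ref{thm:up}}
Let $k^*\ge2$ satisfy $\gamma_{k^*}<\Delta\le2^{-k^*}$. We have $\Lambda(\gamma_k)\le2\Lambda(2^{-k})$, and $r$ is nondecreasing. So for all $k\le k^*$,
\begin{equation}\label{eq:share}
\frac{T_k\gamma_k}{\Lambda(\gamma_k)}\ge\frac{T\,r(2^{-k})}{16S(r)}-1\ge\frac{T\,r(\Delta)}{16S(r)}-1 .
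\end{equation}
If $T_{k^*}=0$, then \eqref{eq:share} makes the claimed bound trivial. Otherwise, consider the event that arm $1$ is nominated in round $k^*$ and that all estimates in the rounds $k\le k^*$ have the required accuracy.

On this event, arm $1$ is the incumbent after its duel in round $k^*$, because its estimate exceeds that of any other arm by at least $3\gamma_{k^*}/5$. In a later duel at scale $k$, the challenger's estimate exceeds that of arm $1$ by at most $2\gamma_k/5$. So arm $1$ is never replaced.

There are at most $2k^*$ relevant duels. By Proposition~\ref{prop:nom}, Fact~\ref{fact:amp}(ii) and \eqref{eq:share}, the event fails with probability at most
\[
C\big(\gamma_{k^*}^{-CK^6}+k^*\big)\exp\big(-cT\,r(\Delta)/S(r)\big).
\]
Since $\gamma_{k^*}\ge\Delta/2$ and $\Delta\le1/4$, the prefactor is at most $\Delta^{-CK^6}$ after enlarging $C$. \qed

\section*{Proof of Theorem \ref{thm:low}}
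{\it Complex oracles.} For $\theta\in\mathbb R^K$, let $O_i$ rotate the reward qubit by $\pi/4+\theta_i/2$. Then $\mu_i=(1+\sin\theta_i)/2$. The rotation and its inverse extend to entire functions of $z_i\in\CC$, with norm $e^{|\im z_i|/2}$. Defer all measurements to the end. The final state $\psi_T(z)$ of a $T$-query algorithm is then entire, and
\[
\|\psi_T(z)\|\le e^{T\|\im z\|_\infty/2}.
\]

At $\theta=0$, some arm $a$ is output with probability at least $1/K$ for infinitely many $T$. We restrict attention to these $T$. Let $\Pi_a$ be the projector on output $a$, and put
\[
u_T(z)=\frac2T\log\|\Pi_a\psi_T(z)\|,\quad
\chi(\theta)=\liminf_T\big(-u_T(\theta)\big).
\]
Then
\begin{equation}\label{eq:u}
u_T(0)\ge-\frac{\log K}T,\qquad u_T(z)\le\|\im z\|_\infty .
\end{equation}
For real $\theta$ we have $\chi(\theta)\ge0$. If the best arm at $\theta$ is unique and differs from $a$, then \eqref{eq:att} gives $\chi(\theta)\ge r(\Delta(\mu))$.

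{\it A random walk.} Fix $s>0$ and integers $j_0\le J$, and let $s_j=s2^{-j}$. The walk starts at $z=0$ and passes through the levels $j=J,J-1,\ldots,j_0$. At the start of level $j$, every $\im z_i$ lies in $\{0,\pm\pi s_j/2\}$. A level consists of some kicks followed by one sweep. Each of these moves uses a fresh pair $(V,\epsilon)$ from Fact~\ref{fact:strip}.
\begin{itemize}
\item A {\it kick} takes an arm $i\ne a$ that has not moved yet, and sets $z_i=s_j(V+\ii\pi\epsilon/2)$. The choice of kicks may depend on the past, but not on $T$.
\item A {\it sweep} adds $s_j(V+\ii\pi\epsilon/2)\sigma$ to $z$, where $\sigma=\sign(\im z)\in\{0,\pm1\}^K$. If $\epsilon=-1$, then $z$ becomes a real point $\theta$ and the walk stops. Otherwise the imaginary parts double and the level ends.
\end{itemize}

Each move takes place in a strip on which $\psi_T$ is bounded. By Fact~\ref{fact:strip}, the value of $u_T$ before a move is at most its conditional expectation after the move. The number of moves is bounded.

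The walk stops at level $j$ with probability $s_J/(2s_j)$. It survives all levels with probability $s_J/(2s_{j_0})$, and in that case $u_T\le\pi s_{j_0}$ by \eqref{eq:u}. Write $\E_j$ for the expectation given that the walk stops at level $j$. Then
\[
-\frac{\log K}T\le\frac{\pi s_J}2+\sum_{j=j_0}^J\frac{s_J}{2s_j}\,\E_j\,u_T(\theta).
\]
Since $-u_T(\theta)\ge0$, Fatou's lemma gives
\begin{equation}\label{eq:master}
\sum_{j=j_0}^J\frac{\E_j\,\chi(\theta)}{s_j}\le\pi .
\end{equation}

The conditioning in $\E_j$ involves only the signs of the sweeps, so it leaves the variables $V$ independent with their original law. Their tail is $\Psi(v):=\Prob(V>v)=\frac2\pi\arctan e^{-v}$. For $v,g\ge0$, concavity of the arctangent gives
\begin{equation}\label{eq:Psi}
\tfrac12e^{-v}\le\Psi(v)\le e^{-v},\qquad\Psi(v+g)\ge e^{-g}\Psi(v).
\end{equation}
In particular, $\E|V|\le2$. In the rest of this proof, $s=1$ and $j_0=2$.

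{\it Proof of \eqref{eq:low1}.} Kick one arm $i$ at level $J$, and make no other kicks. Just before the sweep at level $j$, the expectation of $|\re z_i|$ is at most
\[
2\Big(s_J+\sum_{j<l\le J}s_l\Big)=2s_j .
\]
Thus $|\re z_i|\le4s_j$ with probability at least $1/2$. Given this, the sweep puts $\theta_i$ in $[3s_j,4s_j]$ with probability at least $1/(\pi\cosh8)$. As $4s_j\le1$, arm $i$ is then best, and its mean exceeds the others by $\sin(\theta_i)/2\ge s_j$. Hence $\E_j\chi\ge c\,r(2^{-j})$. Substituting in \eqref{eq:master} and letting $J\to\infty$ proves \eqref{eq:low1}.

For the second inequality we need a large jump between records.

\begin{lemma}\label{lem:rec}
Let $B$ exceed a sufficiently large universal constant. Put $n=\lfloor e^{B/3}\rfloor$ and $g=\frac12\log B$. Let $V_1,V_2,\ldots$ be independent copies of $V$, and let $X_i=\max\{B/10,V_1,\ldots,V_i\}$. With probability at least $0.9$, both $\max_{i\le n}|V_i|\le B$ and $V_i\ge X_{i-1}+g$ for some $i\le n$.
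\end{lemma}

\begin{proof}
By \eqref{eq:Psi}, the first claim fails with probability at most $2ne^{-B}$, and $X_n<B/5$ with probability at most $\exp(-ne^{-B/5}/2)$.

Also by \eqref{eq:Psi}, each successive strict increase of $X$ has size at least $g$ with conditional probability at least $e^{-g}=B^{-1/2}$. If $X_n\ge B/5$ and the second claim fails, then the first $\lfloor B/(10g)\rfloor$ increases are all smaller than $g$. This has probability at most $\exp(-\lfloor B/(10g)\rfloor B^{-1/2})$. All three bounds tend to zero as $B\to\infty$.
\end{proof}

{\it Proof of \eqref{eq:low2}.} Let $B_j=\min\{\log K,2^{j/2}\}$, and let $B_*\ge e^{16}$ be a large universal constant. Consider a nonempty set $\mathcal J$ of at most $\sqrt K$ levels that are congruent modulo $20$ and satisfy $B_j\ge B_*$. Take $J=\max\mathcal J$.

Give each $j\in\mathcal J$ its own group of $\lfloor e^{B_j/3}\rfloor$ arms, excluding $a$. This needs at most $K^{5/6}\le K-1$ arms. At level $j\in\mathcal J$, kick the arms of its group one at a time. Stop kicking when the jump in Lemma~\ref{lem:rec} occurs for $B=B_j$, or when the group is exhausted. Make no kicks at the other levels.

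Condition on stopping at a level $j\in\mathcal J$. We first bound the effect of the earlier levels. By \eqref{eq:Psi}, the largest $|V|$ in the group of level $l$ has expectation at most $B_l/3+2\le B_l$. For $l>j$ we have $s_lB_l\le2^{-(l-j)/2}s_jB_j$. At the start of level $j$, it follows that
\[
\E_j\|\re z\|_\infty\le\sum_{l\in\mathcal J,\,l>j}s_lB_l+2\sum_{l>j}s_l\le\frac{s_jB_j}{500}.
\]

Let $g=\frac12\log B_j$. Markov's inequality, Lemma~\ref{lem:rec} and \eqref{eq:Psi} show that the following hold together with probability at least $1/2$:
\begin{itemize}
\item $\|\re z\|_\infty\le s_jB_j/10$ at the start of level $j$;
\item the event of Lemma~\ref{lem:rec} occurs for the group of level $j$;
\item the sweep at level $j$ has $|V|\le g/4$.
\end{itemize}
On this event, the real part of the last kicked arm leads all others by at least $s_jg$ before the sweep, and by at least $s_jg/2$ after it. Moreover, $\|\theta\|_\infty\le2s_jB_j\le1$. The derivative of $(1+\sin\theta)/2$ is at least $1/4$ on $[-1,1]$. So this arm is best, and its mean exceeds the others by at least $s_j(\log B_j)/16$. Now \eqref{eq:master} gives
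\begin{equation}\label{eq:levels}
\sum_{j\in\mathcal J}2^j\,r\Big(\frac{2^{-j}\log B_j}{16}\Big)\le2\pi .
\end{equation}
Summing over residue classes removes the congruence condition, at the cost of a factor $20$.

It remains to pass from levels to gap scales. If $k\in I$ and $B_k<B_*$, then $\Lambda(2^{-k})\le\log(2+B_*^2)$. These terms are bounded in total by \eqref{eq:low1}. For the remaining $k\in I$, we have $\Lambda(2^{-k})\le3\log B_k$, and we put
\[
j(k)=k+\Big\lfloor\log_2\frac{\log B_k}{16}\Big\rfloor\ge k .
\]
This map is strictly increasing. Since $B_{j(k)}\ge B_k$,
\[
\frac{2^{-j(k)}\log B_{j(k)}}{16}\ge2^{-k},\qquad
2^{j(k)}\ge\frac{2^k\Lambda(2^{-k})}{96}.
\]
Applying \eqref{eq:levels} to the levels $j(k)$ proves \eqref{eq:low2}. \qed

\section*{Proof of Corollary \ref{cor:known}}
Let $r$ be the indicator of $[\Delta,\frac14]$. Then $S(r)\le2\Lambda(\Delta)/\Delta$, so Theorem~\ref{thm:up} gives $E(K,\Delta)\ge c\Delta/\Lambda(\Delta)$.

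Conversely, suppose that $\lambda r$ is attainable. Choose $k\ge2$ with $2^{-k}\in[\Delta,2\Delta)$, and apply \eqref{eq:low2} with $I=\{k\}$. Since $\Lambda(2^{-k})\ge\Lambda(\Delta)/2$, we get $\lambda\le C\Delta/\Lambda(\Delta)$.

In the second statement, at most $\sqrt K$ of the weights $a_k$ are nonzero. Thus \eqref{eq:low2} gives $\lambda S(r)\le C$, and Theorem~\ref{thm:up} attains $\lambda=c/S(r)$. \qed

\section*{Proof of Corollary \ref{cor:unknown}}
We may assume that $r$ is not identically zero. For $k\ge2$,
\[
\Lambda(2^{-k})\le\min\{\log(2+\log K),\,k+1\}.
\]
Both conditions are therefore sufficient by Theorem~\ref{thm:up}. Necessity in (i) is \eqref{eq:low1}.

For (ii), suppose that $\lambda r$ is attainable for every $K$. Fix $k_1$, and choose $K$ with $\log K\ge2^{k_1}$. For $I=\{2,\ldots,k_1\}$ we have $|I|\le\sqrt K$, and $\Lambda(2^{-k})\ge k\log2$ on $I$. By \eqref{eq:low2},
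\[
\lambda\sum_{k=2}^{k_1}k\,2^kr(2^{-k})\le C .
\]
Now let $k_1\to\infty$. Finally, for $r(\Delta)=\Delta/\log^p(1/\Delta)$ we have $2^kr(2^{-k})=(k\log2)^{-p}$, which gives the two conditions on $p$. \qed

\section*{Proof of Theorem \ref{thm:side}}
Run $\nom(\Delta,\kappa,\lfloor T/3\rfloor)$ for both values of $\kappa$, with the given interval. Use the remaining queries to estimate the means of the two nominees within $\Delta/5$, and return the one with the larger estimate. By Proposition~\ref{prop:nom} and Fact~\ref{fact:amp}(ii), the exponent is at least $c\Delta/\Lambda_D(\Delta)$. This holds wherever the interval lies.

For the converse, suppose that the exponent $\lambda$ is attained. We use \eqref{eq:master} with the single level $j_0=J=0$, where it reads $\E_0\chi\le\pi s$. Let $B=\min\{\log K,D/\Delta\}$.

If $B<B_*$, take $s=\Delta$ and kick one arm. As in the proof of \eqref{eq:low1}, this arm ends in $[3\Delta,4\Delta]$ with probability at least $c$. The gap is then at least $\Delta$, and the largest mean lies in $[\frac12,\frac12+2\Delta]$. Hence $\lambda\le C\Delta$, which suffices because $\Lambda_D(\Delta)\le\log(2+B_*)$.

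If $B\ge B_*$, take $s=16\Delta/\log B\le\Delta$, so that $2sB\le2D\le1$. Kick a group of $\lfloor e^{B/3}\rfloor$ arms as in the proof of \eqref{eq:low2}. With probability at least $1/2$, we have $\|\theta\|_\infty\le2sB$, and an arm other than $a$ is best with gap at least $s(\log B)/16=\Delta$. Arm $a$ has mean $1/2$, so the largest mean lies in $[\frac12,\frac12+sB]\subset[\frac12,\frac12+D]$. Therefore $\lambda\le2\pi s\le C\Delta/\Lambda_D(\Delta)$. \qed

\end{document}
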